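\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mat}{mat}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\F}{\mathsf F}
\newcommand{\eps}{\epsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}

\title{The Regret of Shampoo: Tight Bounds for Matrices and Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shampoo preconditions the gradient of a tensor using one covariance matrix per mode. We determine its worst-case regret as a function of these matrices. We prove a rank-free bound for the unmodified algorithm and show that, over long horizons, it is tight for every choice of covariances and step size, up to a factor depending only on the order $k$ of the tensor. For matrices whose covariances have large effective rank, the leading constant is also exact. With side length $n$ and unit gradients, the regret is of order $n^{3/4-1/(4k)}\sqrt T$, where the original analysis gives $n^{k-1/2}\sqrt T$. We then find the best regret that any algorithm can guarantee in terms of the same covariances. It is governed by the join of their spectra in the majorization order, and a new preconditioner attains it within a factor $O(k)$. This guarantee matches that of one-sided Shampoo up to that factor, and can be smaller by a factor of order $n^{1/4}$.
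\end{abstract}

\section{Introduction}

Second moments of past gradients make good preconditioners, but storing all of them takes space quadratic in the number of parameters. Shampoo, due to Gupta, Koren and Singer~\cite{GKS}, avoids this cost when the parameters form a tensor of order $k$. It accumulates a gradient covariance $C_t^i$ for each mode $i$, and multiplies that mode of the gradient by $(\eps I+C_t^i)^{-1/(2k)}$. The main theorem of~\cite{GKS} bounds the regret of this method on convex losses by
\begin{equation}\label{eq:gks}
\sqrt{2r}\,D_\F\prod_{i=1}^k\Tr\big((\eps I+C_T^i)^{1/(2k)}\big).
\end{equation}
Here $r$ is the geometric mean of bounds on the mode-wise ranks of the gradients, and $D_\F$ is the largest Frobenius distance from an iterate to the comparator.

We ask how far~\eqref{eq:gks} can be improved, first for Shampoo itself and then for arbitrary algorithms.

For Shampoo we prove a bound of the form $\frac{D^2}{2\eta}P+\frac\eta2Q$, where $\eta$ is the step size and $P,Q$ depend only on the spectra of the covariances (Theorems~\ref{thm:matrix} and~\ref{thm:tensor}). It implies~\eqref{eq:gks}, involves no ranks, and allows the distance $D$ to be measured in any orthogonally invariant norm. We then construct losses on which Shampoo attains the bound, for any prescribed covariances and any fixed step size (Theorem~\ref{thm:lower}).

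For arbitrary algorithms the answer is $D\sum_j\sqrt{\mu_j}$, up to a factor $O(k)$. Here $\mu$ is the least vector that majorizes all $k$ spectra, and $D$ is measured in the spectral norms of the matricizations (Theorems~\ref{thm:join} and~\ref{thm:minimax}). The algorithm that achieves this stores the same matrices as Shampoo and uses the same eigenvectors.

All of our upper bounds rest on one observation. Although the eigenvectors of a covariance rotate from round to round, the gradient energy that ever falls on its small eigenvalues is controlled by its final spectrum. This replaces the comparison with full-matrix AdaGrad in~\cite{GKS} by a scalar problem about measures with constrained marginals.

\subsection{The matrix case}

For gradients $G_t\in\mathbb R^{m\times n}$ put $C^1_t=\sum_{s\le t}G_sG_s\tr$ and $C^2_t=\sum_{s\le t}G_s\tr G_s$. Starting from $W_1=0$, and with $\eps>0$, Shampoo performs
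\[
L_t=\eps I+C^1_t,\qquad R_t=\eps I+C^2_t,\qquad
W_{t+1}=W_t-\eta L_t^{-1/4}G_tR_t^{-1/4}.
\]
The two final covariances have the same trace $E=\sum_t\|G_t\|_\F^2$. Think of the eigenvalues of $C_T^i$ as the heights of connected vessels of unit width, and let $\alpha_i(u)$ be the level reached by a volume $u$ of water. Our bound involves
\begin{align}
P&=\min\big\{\Tr(L_T^{1/4})\|R_T^{1/4}\|_2+\|L_T^{1/4}\|_2\Tr(R_T^{1/4}),\ \Tr(L_T^{1/4})\Tr(R_T^{1/4})\big\},\label{eq:P2}\\
Q&=\int_0^E\big(\alpha_1(u)\alpha_2(u)\big)^{-1/4}\,du.\label{eq:Q2}
\end{align}
The first quantity pays for changing the preconditioner while the iterate is far from the comparator. The second pays for the gradient steps, and its form identifies the worst order in which gradients can arrive: both spectra fill up evenly from the bottom.

For $n\times n$ gradients with $\|G_t\|_\F\le1$, the resulting worst-case regret with the best step size is $\Theta(Dn^{5/8}\sqrt T)$. In comparison, \eqref{eq:gks} can be of order $D_\F n^{3/2}\sqrt T$ even when $r=1$.

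\subsection{Related work}

The closest result is Theorem~C.1 of Jiang, Mhammedi, Mohri and Mokhtari~\cite{JMMM}. For matrices, they remove the rank from~\eqref{eq:gks} and measure $D$ in the spectral norm. They report a bound of order
\[
D\max\big\{\|L_T^{1/4}\|_\F\|R_T^{1/4}\|_\F,\ \Tr(L_T^{1/4})\|R_T^{1/4}\|_2,\ \|L_T^{1/4}\|_2\Tr(R_T^{1/4})\big\}.
\]
Thus these two improvements, and the quantity $P$ for matrices, are essentially theirs. We replace their product of Frobenius norms by $Q$, which can be polynomially smaller. We also treat all orders and prove matching lower bounds.

Xie et al.~\cite{Xie} and An et al.~\cite{An} showed that the one-sided update $L_t^{-1/2}G_t$ has regret $O(D\Tr L_T^{1/2})$. This is the benchmark for efficient methods on the spectral-norm ball, and~\cite{JMMM} match it without quadratic projections. Our lower bound shows that the worst-case advantage of the one-sided update over Shampoo is real, and Theorem~\ref{thm:join} improves on the one-sided bound in turn. Our preconditioner is a Kronecker sum, a form used earlier in CASPR~\cite{CASPR}. The new ingredient is the weighting of the modes at each eigenvalue scale. Foster, Rakhlin and Sridharan~\cite{FRS} bound regret by the empirical Rademacher complexity, which depends on the whole gradient sequence. For the norms considered here their method loses additional factors and requires access to a Burkholder function.

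Our proofs use several classical ideas: Klein's trace inequality, the Fr\'echet--Hoeffding bound on couplings, the lattice structure of majorization~\cite{CV}, and lower bounds by random signs. That an adversary can exploit the changing regularizer of mirror descent by driving the iterate away from the comparator was shown by Orabona and P\'al~\cite{OP}.

\section{Background and tools}

We write $\|\cdot\|_2$ and $\|\cdot\|_\F$ for the spectral and Frobenius norms. Eigenvalues are listed in nonincreasing order and padded with zeros. The row-major flattenings of arrays $W,G,X$ are denoted $w,g,x$.

\subsection{Mirror descent with changing preconditioners}

Let $\cW$ be a closed convex set containing $w_1=0$. Given convex losses $f_t$ with (sub)gradients $g_t$ at $w_t$, and matrices $H_t\succ0$, mirror descent takes $w_{t+1}$ to be the projection of $w_t-\eta H_t^{-1}g_t$ onto $\cW$ in the norm $\|v\|_{H_t}=(v\tr H_tv)^{1/2}$. Its regret against $w^\star\in\cW$ is $\cR_T(w^\star)=\sum_{t=1}^T(f_t(w_t)-f_t(w^\star))$. We use the standard estimate (see~\cite{DHS}) together with its case of equality.

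\begin{lemma}\label{lem:md}
With $x_t=w_t-w^\star$ and $H_0=0$,
\[
\cR_T(w^\star)\le\frac1{2\eta}\sum_{t=1}^Tx_t\tr(H_t-H_{t-1})x_t
+\frac\eta2\sum_{t=1}^Tg_t\tr H_t^{-1}g_t-\frac1{2\eta}\|x_{T+1}\|_{H_T}^2 .
\]
Equality holds if the losses are linear and no projection is active.
\end{lemma}
\begin{proof}
Sum the inequalities $\|x_{t+1}\|_{H_t}^2\le\|x_t\|_{H_t}^2-2\eta g_t\tr x_t+\eta^2g_t\tr H_t^{-1}g_t$, and use $f_t(w_t)-f_t(w^\star)\le g_t\tr x_t$. Both are equalities in the stated case.
\end{proof}

We call the two sums the \emph{drift term} and the \emph{gradient term}. Matrix Shampoo is the case $H_t=L_t^{1/4}\otimes R_t^{1/4}$. Our upper bounds hold for every $\cW$, including the whole space, which is the choice made in~\cite{GKS}.

\subsection{Matrix inequalities}

For symmetric $A,B$ we have $x\tr(A\otimes B)x=\Tr(AXBX\tr)$. A Kronecker product of positive semidefinite (PSD) matrices is monotone in each factor, and has an eigenbasis made of products of their eigenvectors. We also use L\"owner's theorem: $0\preceq A\preceq B$ implies $A^s\preceq B^s$ for $0<s\le1$.

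\subsection{Water levels}

For a PSD matrix $C$ with eigenvalues $\lambda_j$ and trace $E$, define
\[
\phi_C(a)=\sum_j\min\{\lambda_j,a\},\qquad a\ge0.
\]
This function maps $[0,\lambda_1]$ increasingly onto $[0,E]$, and we denote its inverse by $\alpha_C$. For $0<u\le E$ we have $\alpha_C(u)\le a$ if and only if $u\le\phi_C(a)$. Substituting $u=\phi_C(a)$ gives
\begin{equation}\label{eq:moment}
\int_0^E\alpha_C(u)^{-s}du=\sum_j\int_0^{\lambda_j}a^{-s}da=\frac{\Tr C^{1-s}}{1-s},\qquad 0<s<1.
\end{equation}

Throughout, $k\ge2$ and $p=1/(2k)$. For PSD matrices $C^1,\dots,C^k$ with common trace $E$, set
\[
Q(C^1,\dots,C^k)=\int_0^E\prod_{i=1}^k\alpha_{C^i}(u)^{-p}\,du.
\]
Let $\omega$ be the measure on $(0,\infty)^k$ with density $\prod_ip\,a_i^{-p-1}$, so that
\begin{equation}\label{eq:omega}
\prod_iz_i^{-p}=\omega\{a:\ a_i\ge z_i\text{ for all }i\}.
\end{equation}

\begin{lemma}\label{lem:Q}
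The function $Q$ is continuous and homogeneous of degree $1/2$, and
\[
Q=\int\min_i\phi_{C^i}(a_i)\,d\omega(a)\le2\prod_i\big(\Tr(C^i)^{1/2}\big)^{1/k}\le2\prod_i\Tr(C^i)^p.
\]
\end{lemma}
Here and below, $\Tr(C)^s$ means the trace of $C^s$.
\begin{proof}
The identity follows from~\eqref{eq:omega} with $z_i=\alpha_{C^i}(u)$ and Tonelli's theorem. The first inequality is H\"older's, combined with~\eqref{eq:moment}. The second is $(\Tr A^k)^{1/k}\le\Tr A$ for $A\succeq0$. Homogeneity follows from $\alpha_{cC}(cu)=c\,\alpha_C(u)$. Finally, if the traces are at most $E_0$ and the dimensions at most $d$, the integrand is at most $\min\{E_0,d\min_ia_i\}$. The $\omega$-integral of this function is $\int_0^{E_0}(u/d)^{-1/2}du<\infty$, so dominated convergence gives continuity.
\end{proof}

We abbreviate $\phi_{C_t^i}$ to $\phi_t^i$. Eigenvalues are monotone in the PSD order, so $\phi^i_t(a)$ is nondecreasing in $t$.

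\section{Analysis for matrices}

The matrix case already contains the main argument, so we treat it first.

\begin{theorem}\label{thm:matrix}
For all $\eta,\eps>0$, $W^\star\in\cW$ and $D\ge\max_{t\le T}\|W_t-W^\star\|_2$, Shampoo satisfies
\[
\cR_T(W^\star)\le\frac{D^2}{2\eta}P+\frac\eta2Q,
\]
with $P$ and $Q$ as in~\eqref{eq:P2} and~\eqref{eq:Q2}.
\end{theorem}

Both $P$ and $Q/2$ are at most $\Tr(L_T^{1/4})\Tr(R_T^{1/4})$. Hence the theorem implies~\eqref{eq:gks} at the step size $\eta=D_\F/\sqrt{2r}$ used in~\cite{GKS}. The minimum of the right-hand side over $\eta$ is $D\sqrt{PQ}$. As in~\cite{GKS}, $D$ depends on the trajectory unless one projects onto a bounded set.

Lemma~\ref{lem:Q} also gives $Q\le2\|L_T^{1/4}\|_\F\|R_T^{1/4}\|_\F$, and the gap can be polynomial. Let $n$ be a perfect square, and suppose that, up to a common scaling,
\begin{equation}\label{eq:example}
C_T^2=\operatorname{diag}(1,n^{-3/2},\dots,n^{-3/2})\in\mathbb R^{n\times n},\quad
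C_T^1\text{ has $\sqrt n$ equal nonzero eigenvalues.}
\end{equation}
Both square roots have trace at least $n^{1/4}$, so the product of Frobenius norms is at least $n^{1/4}$. On the other hand, $\alpha_1(u)=u/\sqrt n$, while $\alpha_2(u)=u/n$ for $u\le n^{-1/2}$ and $\alpha_2(u)\ge u-n^{-1/2}$ afterwards. Each of the two ranges contributes at most $2n^{1/8}$ to $Q$. Thus the theorem improves on~\cite{JMMM} even if the terms of their bound are balanced by the step size.

The new part of the proof is the following estimate.

\begin{lemma}\label{lem:grad}
The gradient term of Shampoo is at most $Q$.
\end{lemma}

To prove it, we record where each gradient falls in the current spectra. Take orthonormal eigenbases of $C_t^1$ and $C_t^2$. For each pair of basis vectors $u,v$, with eigenvalues $z_1,z_2$, place mass $(u\tr G_tv)^2$ at the point $z=(z_1,z_2)$. Call the resulting measure $\pi_t$.

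\begin{lemma}\label{lem:marginal}
For every mode $i$, round $t$ and $a>0$,
\[
\pi_t\{z:\ z_i\le a\}\le\phi_t^i(a)-\phi_{t-1}^i(a).
\]
\end{lemma}
\begin{proof}
Clipping the eigenvalues of a PSD matrix $C$ at $a$ produces a matrix of trace $\phi_C(a)$ that lies below both $C$ and $aI$. Therefore every orthogonal projection $\Pi$ satisfies
\[
\phi_C(a)\le\Tr(\Pi C)+a\Tr(I-\Pi).
\]
Let $\Pi$ project onto the eigenvectors of $C_t^i$ with eigenvalue at most $a$. The display is then an equality for $C=C_t^i$. Subtracting the inequality for $C=C_{t-1}^i$ gives
\[
\phi_t^i(a)-\phi_{t-1}^i(a)\ge\Tr\big(\Pi(C_t^i-C_{t-1}^i)\big)=\pi_t\{z_i\le a\}.
\]
The last step is Parseval's identity in the other mode.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let $\pi=\sum_t\pi_t$. Lemma~\ref{lem:marginal} telescopes to $\pi\{z_i\le a\}\le\phi_T^i(a)$. Expanding $g_t$ in the eigenbasis of $H_t$ and using~\eqref{eq:omega}, we get
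\begin{align*}
\sum_tg_t\tr H_t^{-1}g_t=\int\prod_i(\eps+z_i)^{-p}\,d\pi(z)
&\le\int\pi\{z:\ z_i\le a_i\text{ for all }i\}\,d\omega(a)\\
&\le\int\min_i\phi_T^i(a_i)\,d\omega(a).
\end{align*}
By Lemma~\ref{lem:Q} the last integral equals $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
By Lemmas~\ref{lem:md} and~\ref{lem:grad}, it suffices to bound the drift term by $D^2P$. Let $A_t=L_t^{1/4}$ and $B_t=R_t^{1/4}$ for $t\ge1$, and let $A_0=0$, $B_0=0$. Both sequences are nondecreasing, and
\[
H_t-H_{t-1}=(A_t-A_{t-1})\otimes B_t+A_{t-1}\otimes(B_t-B_{t-1}).
\]
For $A,B\succeq0$ and $\|X\|_2\le D$,
\[
x\tr(A\otimes B)x\le D^2\min\{\Tr(A)\|B\|_2,\ \|A\|_2\Tr(B)\}\le D^2\Tr(A\otimes B).
\]
Apply the first inequality with the trace on the increments and sum over $t$. This bounds the drift term by $D^2(\Tr(A_T)\|B_T\|_2+\|A_T\|_2\Tr(B_T))$. The second inequality bounds it by $D^2\Tr H_T=D^2\Tr(A_T)\Tr(B_T)$.
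\end{proof}

\section{Analysis for tensors}

\subsection{Notation and definitions}

We consider tensors of size $n_1\times\dots\times n_k$, with $N=\prod_in_i$ entries. The basis tensor at the index $j=(j_1,\dots,j_k)$ is $e_j$.
\begin{itemize}
\item The matrix $\mat_i(X)$ has the flattened slices of $X$ along mode $i$ as its rows. We put $X^{(i)}=\mat_i(X)\mat_i(X)\tr$ and $C_t^i=\sum_{s\le t}G_s^{(i)}$.

\item A norm is \emph{invariant} if it is unchanged by an orthogonal map on any one mode and equals $1$ on outer products $u^1\circ\dots\circ u^k$ of unit vectors. Examples are the Frobenius norm, the injective norm, and
\[
\|X\|_\square=\max_i\|\mat_i(X)\|_2,
\]
which is the spectral norm when $k=2$. Every invariant norm satisfies
\begin{equation}\label{eq:norm}
|\langle X,u^1\circ\dots\circ u^k\rangle|\le\|X\|\le\sum_j|X_j|.
\end{equation}
For the first inequality, apply $u^i(u^i)\tr$ to each mode $i$. This projection is the average of two orthogonal maps, so it cannot increase the norm.

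\item Fix an invariant norm. For PSD matrices $M^1,\dots,M^k$ put $A^i=(M^i)^p$ and
\[
\kappa_i=\max_{\|X\|\le1}x\tr\big(A^1\otimes\dots\otimes A^{i-1}\otimes uu\tr\otimes A^{i+1}\otimes\dots\otimes A^k\big)x.
\]
By invariance, the choice of the unit vector $u$ does not matter. Define
\[
P_i=\kappa_i\Tr A^i,\qquad P(M^1,\dots,M^k)=\min\Big\{\sum_iP_i,\ \prod_i\Tr A^i\Big\}.
\]
The function $P$ is continuous and homogeneous of degree $1/2$. For $\|\cdot\|_\square$ and $\|\cdot\|_\F$ we have $\kappa_i=\prod_{l\ne i}\|A^l\|_2$. Indeed, $u\tr\mat_i(X)$ has length at most $1$, and an outer product of $u$ with top eigenvectors gives equality.
\end{itemize}

\subsection{The regret bound}

Tensor Shampoo is mirror descent with $H_t=\bigotimes_i(\eps I+C_t^i)^p$.

\begin{theorem}\label{thm:tensor}
For every invariant norm, all $\eta,\eps>0$, $W^\star\in\cW$ and $D\ge\max_{t\le T}\|W_t-W^\star\|$, Shampoo satisfies
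\[
\cR_T(W^\star)\le\frac{D^2}{2\eta}P(\eps I+C_T^1,\dots,\eps I+C_T^k)+\frac\eta2Q(C_T^1,\dots,C_T^k).
\]
\end{theorem}

Once again Lemma~\ref{lem:Q} shows that this implies~\eqref{eq:gks}. To see the size of the gain, use $\|\cdot\|_\square$ and suppose that $n_i=n$, $\|G_t\|_\F\le1$ and $T\ge n\eps$. Concavity gives $P\le kn^{1-p}\sqrt{2T}$ and $Q\le2\sqrt{nT}$. A step size depending only on $D,n,k$ then yields
\begin{equation}\label{eq:rate}
\cR_T(W^\star)\le2D\,n^{3/4-1/(4k)}\sqrt{kT}.
\end{equation}
The exponent of $n$ stays below $3/4$ for every order, whereas the product of traces in~\eqref{eq:gks} can be as large as $n^{k-1/2}\sqrt T$.

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Let $\pi_t$ place mass $\langle G_t,u^1\circ\dots\circ u^k\rangle^2$ at $(z_1,\dots,z_k)$, where $(z_i,u^i)$ runs over the eigenpairs in an orthonormal eigenbasis of $C_t^i$. The proofs of Lemmas~\ref{lem:marginal} and~\ref{lem:grad} apply as written, with Parseval's identity taken over the other $k-1$ modes. So the gradient term is at most $Q$.

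For the drift term, let $A_t^i=(\eps I+C_t^i)^p$ for $t\ge1$, and $A_0^i=0$. Then
\[
H_t-H_{t-1}=\sum_iA_t^1\otimes\dots\otimes A_t^{i-1}\otimes(A_t^i-A_{t-1}^i)\otimes A_{t-1}^{i+1}\otimes\dots\otimes A_{t-1}^k,
\]
and all factors are PSD. In the $i$th summand, raise each factor $l\ne i$ to $A_T^l$ and expand the increment in its eigenbasis. The quadratic form at $x_t$ is then at most $D^2\kappa_i\Tr(A_t^i-A_{t-1}^i)$. Summing over $t$ and $i$ gives $D^2\sum_iP_i$. Alternatively, each summand has an eigenbasis of outer products, so by~\eqref{eq:norm} its quadratic form at $x_t$ is at most $D^2$ times its trace. Summing gives $D^2\prod_i\Tr A_T^i$. Lemma~\ref{lem:md} completes the proof.
\end{proof}

\section{A matching lower bound for Shampoo}

Fix an invariant norm, numbers $\eta,\eps,D>0$, and positive definite matrices $\Lambda^1,\dots,\Lambda^k$ of trace one. Let $\cW$ contain the ball of radius $D$. An \emph{instance} specifies, for each $T$, a sequence of $T$ linear losses such that
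\begin{itemize}
\item every gradient is an outer product of vectors, with $\|G_t\|_\F\le1$;
\item the iterates of Shampoo satisfy $\|W_t\|\le D$;
\item $C_T^i/T\to\Lambda^i$ for every $i$ as $T\to\infty$.
\end{itemize}
Let $\rho$ be the supremum of $\liminf_T\cR_T(0)/\sqrt T$ over all instances.

\begin{theorem}\label{thm:lower}
Let $U=\frac{D^2}{2\eta}P(\Lambda^1,\dots,\Lambda^k)+\frac\eta2Q(\Lambda^1,\dots,\Lambda^k)$. Then
\[
\frac{U}{k^2+1}\le\rho\le U.
\]
For matrices with the spectral norm, moreover, $\rho\ge(1-2\delta)U$, where $\delta=\max_i\|\Lambda^i\|_2$.
\end{theorem}

Thus Theorem~\ref{thm:matrix} is always tight within a factor of $5$, and the factor tends to $1$ as the effective ranks $1/\|\Lambda^i\|_2$ grow.

We note two consequences for the norm $\|\cdot\|_\square$, using $U\ge D\sqrt{PQ}$ and $P\ge P_i$. First, give each $\Lambda^i$ one eigenvalue $1/2$ and $n-1$ equal remaining eigenvalues. Then $P\ge(n-1)^{1-p}/\sqrt2$, and $Q\ge\sqrt{2(n-1)}$ by~\eqref{eq:moment}. For every step size, therefore,
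\[
\rho\ge\frac{D\,(n-1)^{3/4-1/(4k)}}{k^2+1},
\]
so the exponent in~\eqref{eq:rate} is exact. The one-sided bound in this setting is $O(D\sqrt{nT})$.

Second, for any covariances, $\alpha_{\Lambda^l}\le\|\Lambda^l\|_2$ and~\eqref{eq:moment} give $Q\ge\kappa_i^{-1}\Tr(\Lambda^i)^{1-p}$. By Cauchy--Schwarz, $\sqrt{PQ}\ge\Tr(\Lambda^i)^{1/2}$ for every $i$. Up to a factor depending on $k$, the worst-case regret of Shampoo is thus at least the \emph{largest} of the one-sided bounds.

The proof uses the fact that moving the iterate across the ball takes only $O(\sqrt T)$ rounds, which has a negligible effect on the covariances. The adversary can therefore choose the position of the iterate independently of the growth of the covariances. Shampoo commutes with orthogonal changes of basis in each mode, so we assume that $\Lambda^i=\operatorname{diag}(\lambda^i)$ with $\lambda^i$ nonincreasing.

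A \emph{schedule} is a finite list of stages $s=1,\dots,\ell$. Each has an index $j(s)$, a weight $\theta_s>0$, and a tensor $X_s$ with $\|X_s\|\le1$. Starting from $\Lambda_0^i=0$, we obtain $\Lambda_s^i$ by adding $\theta_s$ to the diagonal entry $j_i(s)$ of $\Lambda^i_{s-1}$. We require $\Lambda_\ell^i=\Lambda^i$. Write $K_s=\bigotimes_i(\Lambda_s^i)^p$, and let $K_s[j]$ be its diagonal entry at $j$.

\begin{lemma}\label{lem:steer}
Every schedule satisfies $\rho\ge\frac{D^2}{2\eta}\widehat P+\frac\eta2\widehat Q$, where
\[
\widehat P=\sum_sx_s\tr(K_s-K_{s-1})x_s,\qquad\widehat Q=\sum_s\frac{\theta_s}{K_s[j(s)]}.
\]
\end{lemma}

The lemma is proved in Appendix~\ref{app:steer}. Note that all terms of $\widehat P$ and $\widehat Q$ are nonnegative.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound follows from Theorem~\ref{thm:tensor} and the continuity and homogeneity of $P$ and $Q$.

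We assemble schedules from \emph{batches}. Given nonnegative vectors $d^1,\dots,d^k$ with a common sum $\theta>0$, list the indices $j$ with weights $\theta\prod_i(d^i_{j_i}/\theta)$, omitting zero weights. This adds $d^i$ to the diagonal in mode $i$, for all $i$ at once. We take $X_s=0$ unless stated otherwise.

\emph{The gradient term.} Use $J$ batches. Batch $c$ raises the diagonal in mode $i$ to the entrywise minimum of $\lambda^i$ and $\alpha_{\Lambda^i}(c/J)$, which adds mass $1/J$ in every mode. Then
\[
\widehat Q\ge\frac1J\sum_{c=1}^J\prod_i\alpha_{\Lambda^i}(c/J)^{-p}.
\]
These are Riemann sums of a monotone integrable function, and they tend to $Q$. Hence $\rho\ge\eta Q/2$.

\emph{The drift term.} Fix $i$, and use $J$ batches that each add $\lambda^l/J$ in every mode $l$. Let $X_s$ attain $\kappa_i$ when $u$ is the coordinate vector at $j_i(s)$. The increment $\Delta_s=(\Lambda_s^i)^p-(\Lambda_{s-1}^i)^p$ is a multiple of $uu\tr$. The matrix $K_s-K_{s-1}$ dominates the Kronecker product with factor $\Delta_s$ in mode $i$ and $(\Lambda_{s-1}^l)^p$ in each other mode $l$. In batch $c$ we have $\Lambda_{s-1}^l\succeq\frac{c-1}J\Lambda^l$, so stage $s$ contributes at least $(\frac{c-1}J)^{(k-1)p}\kappa_i\Tr\Delta_s$. Summing,
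\[
\widehat P\ge P_i\sum_{c=1}^J\Big(\frac{c-1}J\Big)^{(k-1)p}\Big[\Big(\frac cJ\Big)^p-\Big(\frac{c-1}J\Big)^p\Big]
\longrightarrow P_i\int_0^1y^{k-1}dy=\frac{P_i}k.
\]
Some $i$ has $P_i\ge P/k$, so $k^2\rho\ge D^2P/(2\eta)$. Adding the previous bound gives $(k^2+1)\rho\ge U$.

\emph{Both terms together, for matrices.} We may assume $\delta<1/2$. Call the shortest initial segment of $\lambda^i$ with sum at least $\delta$ its head, and the remainder its tail. The tail forms a diagonal matrix $\bar\Lambda^i$ of trace greater than $1-2\delta$. It consists of the smallest eigenvalues, so $\Tr f(\bar\Lambda^i)\ge(1-2\delta)\Tr f(\Lambda^i)$ whenever $f\ge0$ and $f(y)/y$ is nonincreasing. In particular,
\begin{equation}\label{eq:tail}
\phi_{\bar\Lambda^i}\ge(1-2\delta)\phi_{\Lambda^i},\qquad
\Tr(\bar\Lambda^i)^{1/4}\ge(1-2\delta)\Tr(\Lambda^i)^{1/4}.
\end{equation}

Begin with a batch of mass $\delta$ in which $d^i\le\lambda^i$ is supported on the head and $d^i_1=\lambda_1^i$. Next, raise the water levels of the two tails in $J$ equal batches, up to the volume $\bar E=\min_i\Tr\bar\Lambda^i$. Finish with a batch that adds all remaining mass. As $J\to\infty$, the contribution of the middle batches to $\widehat Q$ has lower limit at least
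\[
\int_0^{\bar E}(\alpha_{\bar\Lambda^1}\alpha_{\bar\Lambda^2})^{-1/4}du
=\int\min_i\phi_{\bar\Lambda^i}(a_i)\,d\omega(a)\ge(1-2\delta)Q.
\]
After the first batch, every index $(j_1,j_2)$ has $j_1\ne1$ and $j_2\ne1$. For these stages take $X_s=e_{(j_1,1)}+e_{(1,j_2)}$, which has spectral norm one. The first diagonal entries already have their final values, and the tails grow from zero to theirs. Hence
\[
\widehat P\ge(\lambda_1^2)^{1/4}\Tr(\bar\Lambda^1)^{1/4}+(\lambda_1^1)^{1/4}\Tr(\bar\Lambda^2)^{1/4}\ge(1-2\delta)P
\]
by~\eqref{eq:tail}. Lemma~\ref{lem:steer} now gives $\rho\ge(1-2\delta)U$.
\end{proof}

\section{An optimal use of the covariances}

By Theorem~\ref{thm:lower}, further progress requires changing the update. In this section we do so while keeping the stored matrices $C_t^i$.

\subsection{The join of the spectra}

Let $C^1,\dots,C^k$ be PSD with common trace $E$ and spectra $\lambda^1,\dots,\lambda^k$. The function $\min_i\phi_{C^i}$ is concave and piecewise linear with nonnegative integer slopes. It starts at $0$ and is eventually equal to $E$. List each breakpoint as many times as the slope drops there. This gives numbers $\mu_1\ge\mu_2\ge\cdots$ with sum $E$ and
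\[
\min_i\phi_{C^i}(a)=\sum_j\min\{\mu_j,a\}.
\]
The vector $\mu$ is the \emph{join}, or least upper bound, of the spectra in the majorization order. Define
\[
V(C^1,\dots,C^k)=\sum_j\sqrt{\mu_j}.
\]
The identities $4\sqrt y=\int_0^\infty\min\{y,a\}a^{-3/2}da$ and $\sum_{j>q}\lambda_j=\max_{a\ge0}(\phi_C(a)-qa)$ imply, for all $i$ and all integers $q\ge0$,
\begin{equation}\label{eq:join}
V\le\Tr(C^i)^{1/2},\qquad\sum_{j>q}\mu_j\le\sum_{j>q}\lambda_j^i.
\end{equation}

\subsection{The algorithm}

Lemma~\ref{lem:marginal} suggests that eigenvalues of size $a$ are best handled by the mode with the smallest $\phi^i_t(a)$. This mode can change with both $a$ and $t$. We therefore weight the modes separately at each scale $a\in\cA=\{4^s:s\in\mathbb Z\}$.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1.} Set $W_1=0$ and $C_0^i=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Receive $G_t$ and set $C_t^i=C_{t-1}^i+G_t^{(i)}$ for every $i$.
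\item For every $i$, with the convention $0/0=0$, set
\[
\beta_t^i(a)=\Big(\frac{\min_l\phi_t^l(a)}{\phi_t^i(a)}\Big)^2,\qquad
F_t^i=\sum_{a\in\cA}\sqrt a\,\beta_t^i(a)\,C_t^i(C_t^i+aI)^{-1}.
\]
\item Take a mirror descent step with $H_t=\eps I+\sum_iI\otimes\dots\otimes F_t^i\otimes\dots\otimes I$.
\end{enumerate}
\end{minipage}}
\end{center}

The matrix $H_t$ is diagonal in the product of the eigenbases of the $C_t^i$. To apply its inverse, one rotates each mode, divides entrywise, and rotates back. As for Shampoo, the linear algebra takes $O(\sum_in_i^3+N\sum_in_i)$ operations, apart from any projection. The eigenvalues of $F_t^i$ are scalar series that converge geometrically at both ends. We analyze the method in exact arithmetic.

\begin{theorem}\label{thm:join}
Let $W^\star\in\cW$, $D\ge\max_{t\le T}\|W_t-W^\star\|_\square$ and $V=V(C_T^1,\dots,C_T^k)$. For all $\eta,\eps>0$, Algorithm~1 satisfies
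\[
\cR_T(W^\star)\le3k\Big(\frac{2D^2}\eta+\eta\Big)V+\frac{\eps\|W^\star\|_\F^2}{2\eta}.
\]
For $\eta=\sqrt2D$ the first term is $6\sqrt2\,kDV$.
\end{theorem}

\begin{theorem}\label{thm:minimax}
Let $C^1,\dots,C^k$ be any PSD matrices of equal trace. For every online algorithm there are $T=N$ linear losses with $C_T^i=C^i$ for all $i$, and a comparator with $\|W^\star\|_\square\le D$, for which the expected regret is at least $DV(C^1,\dots,C^k)/4$.
\end{theorem}

Take $\cW$ to be the ball of radius $D$, whose diameter is $2D$, and let $\eps$ be small. The two theorems then match within a factor $O(k)$, and the algorithm needs no advance knowledge of the covariances.

By~\eqref{eq:join}, $V$ never exceeds the one-sided quantity $\Tr(C_T^i)^{1/2}$ for the best mode in hindsight. It can be much smaller. In example~\eqref{eq:example}, both one-sided quantities are at least $n^{1/4}$. But~\eqref{eq:join} shows that $\mu$ has at most $\sqrt n$ nonzero entries and that $\sum_{j\ge2}\mu_j\le n^{-1/2}$. Since $\mu_1\le2$, Cauchy--Schwarz gives $V\le\sqrt2+1$.

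\subsection{Analysis}

Put $b_t(a)=\min_i\phi_t^i(a)$ and $\Sigma=\sum_{a\in\cA}b_T(a)/\sqrt a$. We bound both terms of Lemma~\ref{lem:md} in terms of $\Sigma$. The proof of Theorem~\ref{thm:minimax} is in Appendix~\ref{app:minimax}.

\begin{lemma}\label{lem:jgrad}
The gradient term of Algorithm~1 is at most $2k\Sigma$.
\end{lemma}
\begin{proof}
We may ignore rounds with $G_t=0$. In the others, $g_t\tr H_t^{-1}g_t=\int h_t(z)^{-1}d\pi_t(z)$, where
\[
h_t(z)=\eps+\sum_i\sum_{a\in\cA}\sqrt a\,\beta_t^i(a)\frac{z_i}{z_i+a}.
\]
Let $i(t,a)$ be a mode that attains $b_t(a)$. Its weight at scale $a$ is $1$, so $z_{i(t,a)}>a$ implies $h_t(z)>\sqrt a/2$.

For $h>0$, the least $a\in\cA$ with $\sqrt a\ge2h$ has $\sqrt a<4h$. Summing a geometric series gives $1/h\le2\sum_{a\in\cA:\sqrt a\ge2h}a^{-1/2}$. Therefore
\[
\sum_tg_t\tr H_t^{-1}g_t\le2\sum_{a\in\cA}a^{-1/2}\sum_t\pi_t\{z_{i(t,a)}\le a\}.
\]
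Fix $a$ and $i$, and let $\tau$ be the last round with $i(\tau,a)=i$, if there is one. By Lemma~\ref{lem:marginal}, the rounds that select $i$ contribute at most $\phi_\tau^i(a)=b_\tau(a)\le b_T(a)$ to the inner sum. That sum is thus at most $kb_T(a)$.
\end{proof}

The matrices $F_t^i$ need not increase with $t$. The square in the definition of the weights is what keeps their total upward movement small.

\begin{lemma}\label{lem:jdrift}
The drift term of Algorithm~1 is at most $\eps\|W^\star\|_\F^2+4kD^2\Sigma$.
\end{lemma}
\begin{proof}
With $X_t=W_t-W^\star$ and $F_0^i=0$, the drift term equals
\[
\eps\|W^\star\|_\F^2+\sum_i\sum_t\Tr\big((F_t^i-F_{t-1}^i)X_t^{(i)}\big),
\]
and $0\preceq X_t^{(i)}\preceq D^2I$. Fix $i$ and $a$, and drop them from the notation. The corresponding summand of $F_t$ is $a^{-1/2}\beta_tM_t$, where $M_t=aI-a^2(C_t+aI)^{-1}$. The matrices $M_t$ are PSD and nondecreasing, and $\psi_t=\Tr M_t$ is at most $\phi_t$. Write
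\[
\beta_tM_t-\beta_{t-1}M_{t-1}=\beta_t(M_t-M_{t-1})+(\beta_t-\beta_{t-1})M_{t-1}.
\]
The contribution of the pair $(i,a)$ is then at most $D^2a^{-1/2}$ times
\[
\sum_t\beta_t(\psi_t-\psi_{t-1})+\sum_t(\beta_t-\beta_{t-1})_+\,\psi_{t-1}.
\]
Since $\beta_t\le\min\{1,b_T^2/\psi_t^2\}$, the first sum is at most $\int_0^\infty\min\{1,b_T^2/y^2\}dy=2b_T$. In the second sum, terms with $\phi_{t-1}=0$ vanish. For the others, $\phi_{t-1}\le\phi_t$ and $b_{t-1}\le b_t\le\phi_t$ give
\[
(\beta_t-\beta_{t-1})_+\,\psi_{t-1}\le\frac{b_t^2-b_{t-1}^2}{\phi_t^2}\,\phi_t\le2(b_t-b_{t-1}).
\]
So the second sum is also at most $2b_T$. Summing over $i$ and $a$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:join}]
For $y>0$, choose a power of two $c$ with $c\le\sqrt y<2c$. Then
\[
\sum_{a\in\cA}\frac{\min\{y,a\}}{\sqrt a}=2c+\frac yc\le3\sqrt y.
\]
Applying this to each $\mu_j$ gives $\Sigma\le3V$. Now substitute Lemmas~\ref{lem:jgrad} and~\ref{lem:jdrift} into Lemma~\ref{lem:md}.
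\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:steer}}\label{app:steer}

Fix $0<\zeta<D/(2N)$ and put $D'=D-2N\zeta$. Constants in this proof may depend on everything except $T$. We describe the losses adaptively. Since Shampoo is deterministic, they can be fixed in advance.

All gradients will be multiples of basis tensors, so $H_t$ stays diagonal. A \emph{push} of strength $\gamma$ at index $j$ toward a target $Y$ is the gradient $\gamma e_j$ if $(W_t)_j\ge Y_j$, and $-\gamma e_j$ otherwise. It moves only entry $j$, by the distance $\eta\gamma/H_t[j]$. If this distance is at most $\zeta$, then the entry either gets closer to $Y_j$ by that distance or ends within $\zeta$ of it.

\emph{Warm-up.} Take $Y=0$ and $\gamma=\min\{1,\zeta\sqrt\eps/\eta\}$. Since $H_t\succeq\sqrt\eps I$, every move is at most $\zeta$. Push each index $\lceil(\eta/(\zeta\gamma))^2\rceil$ times. All entries stay within $\zeta$ of zero, and afterwards $H_t\succeq(\eta/\zeta)I$. From now on we use strength $1$. Up to round $T$, each move then has length between $\eta/\sqrt{\eps+T}$ and $\zeta$.

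\emph{Transits.} Suppose the iterate is entrywise within $\zeta$ of $Y$, and that $\|Y\|,\|Y'\|\le D'$. Divide the segment from $Y$ to $Y'$ into $\lceil2D/\zeta\rceil$ equal pieces. By~\eqref{eq:norm}, consecutive endpoints differ by at most $\zeta$ in each entry. Take the endpoints as targets in turn, and push each entry until it is within $\zeta$ of the current target. After $O(\sqrt T)$ rounds the iterate is entrywise within $\zeta$ of $Y'$. Throughout, it is entrywise within $2\zeta$ of a tensor of norm at most $D'$. By~\eqref{eq:norm} its norm is at most $D$, so no projection is active.

\emph{The instance.} Choose $c$ so that the warm-up and $\ell+1$ transits take at most $c\sqrt T$ rounds. For $T\le c^2$ use zero losses. For larger $T$, perform the warm-up. Then, for $s=1,\dots,\ell$, transit to $D'X_s$ and make $\lfloor\theta_s(T-c\sqrt T)\rfloor$ pushes at $j(s)$ toward this target. We call these pushes stage $s$. Finally, transit to $0$ and pad with zero losses. Since $\sum_s\theta_s=1$, this fits in $T$ rounds.

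As $T\to\infty$, the matrix $C_t^i/T$ tends to $\Lambda_{s-1}^i$ at the start of stage $s$ and to $\Lambda_s^i$ at its end. Also $C_T^i/T\to\Lambda^i$, so we have an instance. At the two ends of stage $s$, the matrix $H_t/\sqrt T$ tends to $K_{s-1}$ and $K_s$.

\emph{The regret.} Lemma~\ref{lem:md} holds with equality for $W^\star=0$. All terms of its two sums are nonnegative, so we may discard the rounds outside the stages. During stage $s$, every entry satisfies $(W_t)_j^2\ge D'^2(X_s)_j^2-2D\zeta$. The increments of $H_t$ are diagonal and nonnegative, so the stage contributes at least
\[
\sqrt T\,\big(D'^2x_s\tr(K_s-K_{s-1})x_s-2D\zeta\Tr(K_s-K_{s-1})-o(1)\big)
\]
to the drift term. Bounding $H_t$ by its value at the end of the stage shows that the contribution to the gradient term is at least $\sqrt T(\theta_s/K_s[j(s)]-o(1))$. Lastly, $\|w_{T+1}\|_{H_T}^2\le\zeta^2\Tr H_T$. Altogether,
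\[
\rho\ge\frac{D'^2\widehat P-(2D\zeta+\zeta^2)\Tr K_\ell}{2\eta}+\frac\eta2\widehat Q.
\]
Letting $\zeta\to0$ proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

We may assume that $E>0$ and, by invariance, that $C^i=\operatorname{diag}(\lambda^i)$. Let $\mu$ be the join, and put $\nu_l=(\mu_{2l}+\mu_{2l+1})/4$. Below, $l$ ranges over the positive integers with $\nu_l>0$.

\begin{lemma}\label{lem:blocks}
In each mode $i$ there are disjoint sets of coordinates $I_l^i$ with $\sum_{j\in I_l^i}\lambda_j^i\ge\nu_l$ for all $l$.
\end{lemma}
\begin{proof}
We omit the superscript $i$. If $\lambda_{2l-1}\ge\nu_l$, take $I_l=\{2l-1\}$. Treat the remaining values of $l$ in decreasing order. For each, collect unused even coordinates $j\ge2l$ until their mass reaches $\nu_l$. Each such coordinate has mass less than $\nu_l$, so the collected mass is less than $2\nu_l$.

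It remains to check that enough mass is available. By monotonicity and~\eqref{eq:join}, the even coordinates $j\ge2l$ have total mass at least
\[
\frac12\sum_{j\ge2l}\lambda_j\ge\frac12\sum_{j\ge2l}\mu_j=2\sum_{l'\ge l}\nu_{l'}.
\]
The earlier steps have used at most $2\sum_{l'>l}\nu_{l'}$ of it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
On each box $B_l=I_l^1\times\dots\times I_l^k$, place a product measure of total mass $\nu_l$ whose $i$th marginal is proportional to $\lambda^i$ on $I_l^i$. By Lemma~\ref{lem:blocks}, the sum of these measures has $i$th marginal at most $\lambda^i$. The $k$ deficits have the same total mass, so one more product measure makes them up. We obtain weights $\theta_j\ge0$ with marginals $\lambda^i$ and with $\sum_{j\in B_l}\theta_j\ge\nu_l$.

Present the $N$ gradients $\pm\sqrt{\theta_j}\,e_j$ with independent uniform signs. Their covariances are exactly $C^i$, and the expected loss of any algorithm is zero. Let $Z$ be the sum of the gradients, and let $v=\max_{\|W\|_\square\le1}\langle W,Z\rangle$. It suffices to show that $v\ge V/4$ for every choice of signs.

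Taking $W=Z/\|Z\|_\F$ gives $v\ge\sqrt E\ge\sqrt{\mu_1}$. Next, let $Z_l$ be the restriction of $Z$ to $B_l$, and take $W=\sum_lZ_l/\|Z_l\|_\F$. Since $k\ge2$, different boxes occupy disjoint rows and disjoint columns in every matricization. Hence $\|W\|_\square\le1$, and
\[
v\ge\sum_l\|Z_l\|_\F\ge\sum_l\sqrt{\nu_l}\ge\frac1{2\sqrt2}\sum_{j\ge2}\sqrt{\mu_j}.
\]
Together the two bounds give $V\le(1+2\sqrt2)v\le4v$. Averaging over the signs, some fixed sequence forces expected regret at least $DV/4$.
\end{proof}

\end{document}
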